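# SIMULTANEOUS REGENERATION FOR FAMILIES OF REGENERATIVE PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines when all members of a parametric family of regenerative sequences can be simulated so that they regenerate together. We work in discrete time, with i.i.d. cycles, prescribed regeneration times, and uniformly aperiodic cycle lengths. A common cycle of finite mean exists if and only if the cycle lengths are stochastically dominated by one integrable random variable. For a fixed aperiodicity constant, an explicit index determines the best mean length of a common cycle up to an absolute power, whatever the size of the family. The same index limits the frequency of simultaneous regeneration under every coupling. The construction requires the cycle-length distributions to be known.

## 1 INTRODUCTION

Glasserman and Glynn (1992) study a family of regenerative sequences $W(\theta)$ with steady-state means $\alpha(\theta)=u(\theta)/\ell(\theta)$, where $\ell(\theta)$ is the mean cycle length. The regeneration times move with $\theta$, so their likelihood ratio method has to estimate $\ell'$ as well as $u'$. In their discussion of infinitesimal perturbation analysis (IPA), they consider a special family whose members all regenerate simultaneously. We ask which families can be *made* to regenerate simultaneously, and how long the common cycles must be.

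For finitely many systems, joint regeneration arises in the analysis of common random numbers; see Heidelberger and Iglehart (1979) and Glynn (1985). Independent simulation of $d$ aperiodic systems gives common cycles of mean $\ell(\theta_1)\cdots\ell(\theta_d)$, which is of no use for a continuum of parameters. Glasserman (1993) shows that derivatives regenerate under monotonicity or continuity conditions on a given coupling.

The closest mathematical work concerns nested regenerative sets. Bertoin (1997) characterizes when one regenerative set can be embedded in another. Marchal (2015) and Deng and Schilling (2016) construct nested families for the special laws associated with complete Bernstein functions. Angel and Spinka (2021) thin a renewal process with exponential tails to regularize its law, and refill the resulting blocks given their lengths. Spinka (2019) treats related questions in continuous time.

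Our results require no monotonicity, no special form of the laws, and no moment beyond the first. Section 2 states them. Section 3 proves the lower bounds, Section 4 gives the construction, and Section 5 returns to gradient estimation.

## 2 SIMULTANEOUS REGENERATION

Let $\Theta$ be any non-empty set. We assume throughout that:

**(A1)** Under each $P_\theta$, $\theta\in\Theta$, the real sequence $W=(W_n:n\ge0)$ has i.i.d. cycles with respect to given finite times $0=T(0)<T(1)<\cdots$.

All statements refer to these given times. Let $I_n$ be the indicator that $n$ is one of them, and let $\tau=T(1)$. For integers $k\ge 1$ and real $x\ge0$, set
$$p_k=P_\theta(\tau=k),\quad q_x=P_\theta(\tau>x),\quad \ell_x=E_\theta\min(\tau,x),\quad m_x=E_\theta[\tau;\tau\le x].$$
We usually suppress $\theta$. Note that $\ell_x=m_x+xq_x$ and $\ell_{n+1}=\ell_n+q_n$. Put $\bar q_x=\sup_\theta q_x(\theta)$.

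For the constructions we also need uniform aperiodicity:

**(A2)** There is an integer $K\ge2$ such that, for each $\theta$, the set $\{k\le K:p_k(\theta)\ge1/K\}$ has greatest common divisor 1.

This holds, for example, if $\inf_\theta p_1(\theta)>0$. By a finite covering argument, it also holds if $\Theta$ is compact, each $p_k(\cdot)$ is continuous, and each law is aperiodic.

A *coupling* is a family of sequences $X(\theta)=(W(\theta),I(\theta))$ on one probability space, with $X(\theta)$ distributed as $(W,I)$ under $P_\theta$. It is *synchronized* if there are finite random times $0=\sigma_0<\sigma_1<\cdots$ such that $I_{\sigma_k}(\theta)=1$ for all $k$ and $\theta$, and the blocks
$$\big(\sigma_{k+1}-\sigma_k;\ X_n(\theta),\ \sigma_k\le n<\sigma_{k+1},\ \theta\in\Theta\big),\qquad k\ge0,$$
are i.i.d. We then call the law of $\sigma=\sigma_1$ a *clock* for the family.

The index that governs the problem is
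$$\ell^*=\prod_{n\ge1}\ \sup_\theta\frac{\ell_{n+1}(\theta)}{\ell_n(\theta)}=\prod_{n\ge1}\Big(1+\sup_\theta\frac{q_n(\theta)}{\ell_n(\theta)}\Big).$$
For a single $\theta$, the product telescopes to $\ell(\theta)=E_\theta\tau$. In general,
$$\sum_{n\ge0}\bar q_n\ \le\ \ell^*\ \le\ \exp\sum_{n\ge1}\bar q_n. \tag{1}$$
The upper bound follows from $\ell_n\ge1$. For the lower bound, the product of the first $n-1$ factors is at least every $\ell_n(\theta)$, so the $n$-th factor increases it by at least $\bar q_n$. Thus $\ell^*<\infty$ exactly when the cycle lengths are stochastically dominated by one integrable variable.

**Theorem 2.1.** There are absolute constants $c_0,C_0>0$ for which the following hold under (A1).

(i) In every coupling, the set $\{n:I_n(\theta)=1\text{ for all }\theta\}$ a.s. has upper density at most $2(\ell^*)^{-c_0}$. In particular, its density is zero if $\ell^*=\infty$.

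(ii) Every clock satisfies $E\sigma\ge\ell^*$.

(iii) If (A2) holds and $\ell^*<\infty$, some clock satisfies $E\sigma\le(K\ell^*)^{C_0}$.

**Theorem 2.2.** Assume (A1) and (A2), and let $\kappa\ge1$. A clock with $E\sigma^\kappa<\infty$ exists if and only if $\sum_{n\ge1} n^{\kappa-1}\bar q_n<\infty$. A clock with a geometrically decaying tail exists if and only if $\bar q_n$ decays geometrically.

For instance, suppose $\sup_\theta E_\theta\tau^2\le M$. Then $q_n/\ell_n\le\min(1/n,M/n^2)$, so $\ell^*\le e^2(M+1)$. One clock, with mean polynomial in $KM$, therefore serves all processes that satisfy (A2) and this moment bound. A bound on first moments is not enough.

**Example 2.3.** For $i=1,\dots,d$, let $\tau=2^i+1$ with probability $2^{-i}$, and $\tau=1$ otherwise. Every system has mean cycle length 2. The factors of $\ell^*$ with $2^{i-1}<n\le2^i$ contribute at least $4/3$, so $\ell^*\ge(4/3)^d$. Simultaneous regeneration is therefore exponentially rare in $d$ under every coupling.

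For a continuous version on $\Theta=[0,1]$, take continuous functions $0\le f_i\le1$, $i\ge1$, supported in $(2^{-i},2^{1-i})$ and attaining the value 1. Give $2^i+1$ probability $2^{-i}f_i(\theta)/i$, and put the remaining mass at 1. Then $\ell(\theta)$ is continuous and at most 2, but $\sum_n\bar q_n\ge\sum_i1/(2i)=\infty$. No coupling regenerates simultaneously at a positive rate.

The power in part (iii) cannot be removed.

**Example 2.4.** Let $N$ be a large multiple of 4. For $N/2\le k\le N$, let system $k$ have $\tau=1$ or $k-1$ with equal probability. Then $K=2$ and $\ell^*=N/2$.

After $a$ long and $b$ short cycles, system $k$ is at time $ak+(b-a)$. Put $M=\lfloor N^2/\log^2N\rfloor$. By Hoeffding's maximal inequality and a union bound, with probability $1-o(1)$ all systems keep $|b-a|\le N/25$ during their first $M$ cycles. On this event, those cycles last beyond time $MN/5$.

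Suppose that, on this event, $n\le MN/5$ is a common regeneration time. Then each $n/k$ is within $2/25$ of an integer $a_k$. The second differences of $k\mapsto n/k$ are $o(1)$, so those of $a_k$ vanish and $a_k$ is affine in $k$. Comparing $k=N/2,\,3N/4,\,N$ gives $n/(3N)\le8/25$, so $n<N-1$.

With probability $1/2$, however, the first cycle of system $N$ has length $N-1$. Every clock thus has $E\sigma\ge(\frac1{10}-o(1))N^3/\log^2N$. Hence $C_0\ge3$.

## 3 LOWER BOUNDS

Let $v_n=P_\theta(I_n=1)$. Write $F,Q,V$ for the generating functions of $(p_n),(q_n),(v_n)$, so that
$$V=\frac1{1-F}=\frac1{(1-z)Q}.$$
We write $H\succeq0$ when the power series $H$ has non-negative coefficients.

### 3.1 Synchronized Couplings

The following lemma is a discrete form of Bertoin's (1997) embedding criterion.

**Lemma 3.1.** A law on the positive integers, with generating function $\mu(z)=\sum\mu_nz^n$, is a clock if and only if $R=(1-\mu)V\succeq0$ for every $\theta$.

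*Proof.* The coefficients of $R$ are $r_n=v_n-\sum_{k\le n}\mu_kv_{n-k}$. For a clock, conditioning on $\sigma$ gives $r_n=P(I_n(\theta)=1,\ \sigma>n)\ge0$.

Conversely, fix $\theta$ and run the process. At each regeneration time $n\ge1$, stop with probability $\mu_n/(\mu_n+r_n)$, where $0/0=0$. Call the stopping time $\sigma$. If $P(\sigma=k)=\mu_k$ for $k<n$, then
$$P(I_n=1,\ \sigma\ge n)=v_n-\sum_{k<n}\mu_kv_{n-k}=\mu_n+r_n,$$
and so $P(\sigma=n)=\mu_n$. Restarting the rule at $\sigma$ cuts the process into i.i.d. blocks whose lengths have law $\mu$.

Now draw one i.i.d. sequence of lengths from $\mu$. For each $\theta$, fill in each block from its conditional law given its length. One uniform variate per block, shared by all $\theta$, suffices for this. The result is a synchronized coupling. □

*Proof of Theorem 2.1(ii).* Let $G_n=P(\sigma>n)$. Its generating function is $(1-\mu)/(1-z)=RQ$. With $s=r_0+\dots+r_n$, we get $G_n\ge sq_n$ and $G_0+\dots+G_{n-1}\le s\ell_n$. Hence $G_n/(G_0+\dots+G_{n-1})\ge q_n/\ell_n$ for every $\theta$, and
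$$E\sigma=\prod_{n\ge1}\Big(1+\frac{G_n}{G_0+\dots+G_{n-1}}\Big)\ge\ell^*.\qquad\square$$

### 3.2 Arbitrary Couplings

A general coupling may look into the future and align the long cycles of different systems. We therefore need an estimate that holds for all subsets of one system's regeneration times at once.

**Lemma 3.2.** Fix $\theta$ and an integer $N\ge1$, and let $\lambda=q_N/(2\ell_N)$. There is an a.s. finite $Z\ge0$ such that every selection $0=s_0<\dots<s_m$ of regeneration times, with gaps $g_i=s_i-s_{i-1}$, satisfies
$$\lambda\sum_{g_i\le N}g_i\le45S+Z,\qquad\text{where } S=\sum_{g_i>N}\log(1+g_i/N).$$

*Proof.* Assume $\lambda>0$. Since $\lambda N\le1/2$,
$$E[e^{\lambda\tau};\tau\le N]\le1-q_N+2\lambda m_N\le1.$$
By the supermartingale maximal inequality, the probability of advancing a distance at least $x$ using only cycles of length at most $N$ is at most $e^{-\lambda x}$.

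Let $b=\lceil4/\lambda\rceil$, so $8N\le b\le5/\lambda$. Call the window $\{ib,\dots,(i+1)b-1\}$ *full* if every $N$ consecutive integers in it include a regeneration time. From its first regeneration in a full window, the process advances at least $b-2N$ using cycles of length at most $N$. Since $\lambda(b-2N)\ge3$, successive conditioning shows that any $k$ specified windows are all full with probability at most $e^{-3k}$.

For indices $0\le i_1<\dots<i_k$, put $d_r=i_r-i_{r-1}$, with $i_0=-1$. Sum $\prod_r(e/d_r^2)$ over all finite sets of full windows. The expectation of this sum is at most $\sum_{k\ge0}(e^{-2}\pi^2/6)^k<\infty$. Hence there is an a.s. finite $Z_0\ge0$ such that every finite set of full windows satisfies
$$k\le2\sum_r\log d_r+Z_0. \tag{2}$$

Call $g_i$ *long* if $g_i>N$, and let $h\le S/\log2$ be the number of long gaps. Removing their interiors from $[0,s_m]$ leaves $h+1$ stretches. Take all windows contained in a stretch. They are full, and their number satisfies
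$$k\ge b^{-1}\sum_{g_i\le N}g_i-2(h+1).$$

If no long gap lies between windows $i_{r-1}$ and $i_r$, then $d_r=1$. Otherwise, the space between them consists of long gaps and pieces of stretches. The pieces outnumber the gaps by at most one, and each has length at most $2b$. Summing and multiplying over these long gaps,
$$d_r\le1+\sum(4+g_i/b)\le\prod(5+g_i/N)\le\prod(1+g_i/N)^3.$$
Thus (2) gives $k\le6S+Z_0$, and so $b^{-1}\sum_{g_i\le N}g_i\le9S+Z_0+2$. Finally, use $\lambda\le5/b$. □

*Proof of Theorem 2.1(i).* For each $N$, choose $\theta_N$ at which $q_N/\ell_N$ is at least half its supremum. Let $\lambda_N$ and $Z_N$ be the corresponding quantities in Lemma 3.2. Then $\sum_N\lambda_N\ge\frac14\log\ell^*$, and a.s. every $Z_N$ is finite.

We may suppose there are infinitely many common regeneration times $0=s_0<s_1<\cdots$. For $x\ge1$, put
$$\psi_m(x)=\frac1{s_m}\sum_{i=1}^m x\log(1+g_i/x).$$
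This function is increasing, and $(m/s_m)\log2\le\psi_m(x)\le1$.

Let $x\in[N,N+1]$, and let $S$ be as in the lemma. A gap $g>N$ has $g/x\ge1$, so
$$\log(1+g/x)-\frac{g}{x+g}\ \ge\ \tfrac14\log(1+g/x)\ \ge\ \tfrac18\log(1+g/N).$$
The left side is the derivative of $x\log(1+g/x)$, and is non-negative for every $g$. Hence $S\le8s_m\psi_m'(x)$. Since $\lambda_Nx\le1$,
$$\lambda_Ns_m\psi_m(x)\le\lambda_N\sum_{g_i\le N}g_i+S\le368\,s_m\psi_m'(x)+Z_N.$$
Divide by $s_m\psi_m(x)$ and integrate over $[1,M+1]$:
$$\sum_{N\le M}\lambda_N\le368\log\frac{s_m}{m\log2}+\frac{1}{m\log2}\sum_{N\le M}Z_N.$$
Letting $m\to\infty$ and then $M\to\infty$ gives $\limsup m/s_m\le2(\ell^*)^{-1/1472}$. □

## 4 CONSTRUCTION OF A CLOCK

In this section we assume (A2) and $\ell^*<\infty$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 4.1 A Class of Clocks

Define $\gamma_n=\gamma_n(\theta)=\sum_{k=1}^nkp_kv_{n-k}$. Since $zV'/V=zF'V$,
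$$V(z)=\exp\sum_{n\ge1}\gamma_nz^n/n.$$
The numbers $\gamma_n/n$ form the harmonic renewal measure; see Greenwood, Omey, and Teugels (1982). Given numbers $c_n\in[0,1]$, define power series $\mu$ and $G$ by
$$1-\mu(z)=\exp\Big(-\sum_{n\ge1}\frac{c_nz^n}{n}\Big),\qquad G(z)=\frac{1-\mu(z)}{1-z}=\exp\sum_{n\ge1}\frac{(1-c_n)z^n}{n}. \tag{3}$$

**Lemma 4.1.** Suppose $c_n\le\gamma_n(\theta)$ for all $n$ and $\theta$, and $\sum(1-c_n)/n<\infty$. Suppose also that one of the following holds:

(a) $c_n$ is non-decreasing.

(b) $c_n=\sum_i1\{n\ge h_i\}P(\xi/n\in J_i)$, where $\xi$ is a unit exponential variable, the $J_i$ are disjoint bounded open intervals in $(0,\infty)$, and the $h_i$ are positive integers.

Then $\mu$ is a clock, and $\log E\sigma=\sum(1-c_n)/n$.

When all $h_i=1$, case (b) is a lattice version of the exponential representation used by Marchal (2015). The delays $h_i$ are needed because $\gamma_n$ can be extremely small, or zero, over long ranges.

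*Proof.* We have $(1-\mu)V=\exp\sum(\gamma_n-c_n)z^n/n\succeq0$. Also $\mu(1-)=1$, because $G(1-)<\infty$. By Lemma 3.1, it remains to show that $\mu\succeq0$. The formula for $E\sigma=G(1)$ then follows from (3).

In case (a), differentiate (3) and use induction:
$$n\mu_n=c_n-\sum_{k<n}\mu_kc_{n-k}\ge c_nG_{n-1}\ge0.$$

In case (b), each $\mu_n$ is a polynomial in $c_1,\dots,c_n$, so it suffices to treat finitely many intervals. Write $J_i=(-\log s_i,-\log t_i)$, ordered so that $t_i<s_i\le t_{i+1}$. Then $1-\mu=\prod_i\Phi_i$, where
$$\Phi_i=\exp\Big(-\sum_{n\ge h_i}\frac{(s_i^n-t_i^n)z^n}{n}\Big)=\frac{1-s_iz}{1-t_iz}\,\Psi_i,\qquad\Psi_i=\exp\sum_{n<h_i}\frac{(s_i^n-t_i^n)z^n}{n}\succeq0.$$
Dropping the index, we claim that
$$(1-tz)(1-\Phi)=1-tz-(1-sz)\Psi\succeq0. \tag{4}$$

For $h=1$, this series is $(s-t)z$. Let $h\ge2$ and write $\Psi=\sum a_nz^n$. The coefficients in (4) of degree less than $h$ vanish, and the coefficient of degree $n\ge2$ is $sa_{n-1}-a_n$. Since also $a_1=s-t\le sa_0$, we have $a_n\le sa_{n-1}$ for $1\le n<h$. For $n\ge h$, induction gives
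$$na_n=\sum_{k=1}^{h-1}(s^k-t^k)a_{n-k}\le s\sum_{k=1}^{h-1}(s^k-t^k)a_{n-1-k}=s(n-1)a_{n-1}.$$
This proves (4).

Now put $H_i=1-\prod_{j\ge i}\Phi_j$, which is zero beyond the last index. Then
$$(1-t_iz)H_i=(1-t_iz)(1-\Phi_i)+\Psi_i\big[(1-t_{i+1}z)H_{i+1}+(t_{i+1}-s_i)zH_{i+1}\big].$$
Downward induction shows that $(1-t_iz)H_i\succeq0$, and hence $H_i\succeq0$. In particular, $\mu=H_1\succeq0$. □

### 4.2 A Renewal Estimate

We need lower bounds on $\gamma_n$ whose constants do not depend on the law of $\tau$. For $i,j\ge0$, let
$$\delta_i=\sup_\theta\log_2\frac{\ell_{2^i}}{\ell_{2^{i-1}}},\qquad\varepsilon_j=\sum_{i=0}^j2^{-(j-i)/4}\delta_i+(K\ell^*)^3\,2^{-j/4}.$$
We have $\delta_0=1$ and $\ell_{2^i}-\ell_{2^{i-1}}\ge2^{i-1}P_\theta(\tau\ge2^i)$. Therefore
$$\sum_i\delta_i\le1+\log_2\ell^*,\qquad2^iP_\theta(\tau\ge2^i)\le2\delta_i\ell_{2^i}. \tag{5}$$
Call $j$ *regular* if $\delta_{i+1}+\dots+\delta_j\le(j-i)/32$ for all $0\le i<j$.

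**Lemma 4.2.** There is an absolute constant $A\ge1$ with the following property. If $j$ is regular, $A\varepsilon_j\le1$, and $N=2^j$, then for all $\theta$,
$$\gamma_n\ge\exp(-A\varepsilon_jn/N),\qquad n\ge2N, \tag{6}$$
$$\gamma_n\ge1-2n\bar q_N-(A\varepsilon_j)^r,\qquad n\ge3rN,\quad r=1,2,\dots. \tag{7}$$

*Proof.* Fix $\theta$ and write $\varepsilon=\varepsilon_j$. Since $\varepsilon\le1$, we have $N\ge K^{12}\ge2^{12}$.

*Step 1: truncation.* Regularity gives $\delta_j\le1/32$. By (5), $Nq_N\le2\delta_j\ell_N$, and so $m_N\ge\ell_N/2$. Choose $\lambda\ge0$ so that $\tilde p_k=p_ke^{\lambda k}1\{k\le N\}$ sums to 1. Then $1\ge1-q_N+\lambda m_N$, so
$$\lambda\le q_N/m_N\le\min(4\delta_j/N,\ 2\bar q_N). \tag{8}$$
In particular, $p_k\le\tilde p_k\le2p_k$ for $k\le N$.

Tildes will denote quantities formed from $\tilde p$. Its mean $\tilde\ell$ lies in $[\ell_N/2,2\ell_N]$. Put
$$w_n=\tilde\ell\,\tilde v_n-1,\qquad\pi_k=k\tilde p_k/\tilde\ell.$$
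Since $p_k\ge e^{-\lambda k}\tilde p_k$ for all $k$, we have $v_n\ge e^{-\lambda n}\tilde v_n$. Consequently,
$$\gamma_n\ge e^{-\lambda n}\Big(1+\sum_k\pi_kw_{n-k}\Big),\qquad n\ge N. \tag{9}$$

The generating function of $w$ is $(\tilde\ell-\tilde Q)/(1-\tilde F)$. It is rational, and by aperiodicity it has no pole in the closed unit disc. Parseval's identity gives
$$\|w\|_2^2=\frac1\pi\int_0^\pi\frac{\Delta(t)^2}{D(t)^2}\,dt,\qquad\Delta(t)=|\tilde\ell-\tilde Q(e^{\mathrm it})|,\quad D(t)=|1-\tilde F(e^{\mathrm it})|.$$

*Step 2: the denominator.* We claim that
$$D(t)\gtrsim\begin{cases}t\ell_N,&0<t\le1/N,\\ t\ell_N(Nt)^{-1/8},&1/N\le t\le N^{-1/2},\\ t/(K^3\ell^*),&N^{-1/2}\le t\le\pi.\end{cases} \tag{10}$$
In the first range, $D\ge\sum\tilde p_k\sin kt\ge tm_N/2$.

For $1/N\le t\le1$, put $x=1/t$. The terms with $k\le x$ contribute at least $tm_x/2$ to $\sum\tilde p_k\sin kt$. We also have $\sum_{k>x}\tilde p_k\le2q_x\le2t\ell_N$, and
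$$\sum\tilde p_k\sin^2kt\le2\sum\tilde p_k(1-\cos kt)\le2D.$$
Applying Cauchy–Schwarz to the terms with $k>x$ yields $tm_x/2\le D+2(t\ell_ND)^{1/2}$. Since $m_x\le\ell_N$, this implies
$$D(t)\ge\frac{tm_x^2}{64\,\ell_N}. \tag{11}$$

Regularity gives $\ell_y\ge\frac12(y/N)^{1/32}\ell_N$ for $1\le y\le N$. For $\sqrt N\le x\le N$, take $y=x(x/N)^{1/16}/8$, which is at least 1. Then
$$\tfrac14(x/N)^{1/16}\ell_N\le\ell_y\le m_x+yq_x\le m_x+\tfrac18(x/N)^{1/16}\ell_N.$$
Thus $m_x\ge\frac18(Nt)^{-1/16}\ell_N$, and (11) gives the second line of (10).

For $N^{-1/2}\le t\le1/K$, (A2) gives $m_x\ge1/K$, and (11) again suffices.

Finally, let $1/K\le t\le\pi$. Suppose every $k$ in the set in (A2) had $|kt-2\pi a_k|<1/K$ for some integer $a_k$. Then $2\pi|k'a_k-ka_{k'}|<2$ for any two such indices, so the ratios $a_k/k$ coincide. Their common value is an integer, by the gcd condition. This would put $t$ at distance less than $1/K$ from $2\pi\mathbb Z$, which is impossible. So some such $k$ gives $D\ge K^{-1}(1-\cos kt)\gtrsim K^{-3}$. This proves (10).

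*Step 3: the numerator.* Since $\tilde Q(z)=\sum_k\tilde p_k(1+z+\dots+z^{k-1})$, (5) gives
$$\Delta(t)\le\sum_k\tilde p_k\,k\min(2,kt)\lesssim\ell_N\sum_{i\le j}\delta_i\min(1,2^it)\le\varepsilon\ell_N\min\{Nt,(Nt)^{1/4}\}.$$
Also $\Delta\le2\tilde\ell\le4\ell^*$. Integrating over the three ranges in (10), we obtain
$$\|w\|_2^2\lesssim\varepsilon^2N+\varepsilon^2\int_{1/N}^\infty(Nt)^{3/4}\frac{dt}{t^2}+K^6(\ell^*)^4N^{1/2}\lesssim\varepsilon^2N.$$

*Step 4: a pointwise bound.* For $n\ge N$, the identity $z\tilde V'=z\tilde F'\tilde V^2$ reads
$$n(1+w_n)=\sum_k\pi_k\sum_{i=0}^{n-k}(1+w_i)(1+w_{n-k-i}).$$
Expanding and using Cauchy–Schwarz,
$$n|w_n|\le\sum_kk\pi_k+2\sqrt n\,\|w\|_2+\|w\|_2^2.$$
By (5), $\sum k\pi_k\lesssim\sum_{i\le j}2^i\delta_i\le\varepsilon N$. Hence
$$\omega:=\sup_{n\ge N}|w_n|\le C_1\varepsilon$$
for an absolute constant $C_1$. So far we have used only regularity and $\varepsilon\le1$. Take $A=2C_1+4$. Then $1-\omega\ge e^{-2C_1\varepsilon}$, and (6) follows from (8) and (9).

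*Step 5: iteration.* For $0\le i<N$, let $\rho_i$ be the probability under $\tilde p$ that the first renewal at or after $2N$ occurs at $2N+i$. Let $\nu_i=\tilde q_i/\tilde\ell$. Both $\rho$ and $\nu$ are probability vectors. Since $\rho_i=\sum_{k>i}\tilde p_k\tilde v_{2N+i-k}$, we have $|\rho_i-\nu_i|\le\omega\nu_i$.

For $n\ge N$, we have $\tilde v_{2N+n}=\sum_i\rho_i\tilde v_{n-i}$ and $\sum_i\nu_i\tilde v_{n-i}=1/\tilde\ell$. Therefore
$$w_{2N+n}=\sum_i(\rho_i-\nu_i)w_{n-i}.$$
By induction, $|w_n|\le\omega^r$ for $n\ge(3r-2)N$. Now (7) follows from (8) and (9). □

### 4.3 The Mean of the Common Cycle

*Proof of Theorem 2.1(iii).* Let $B=4e^4A$. Call $j\ge0$ *good* if it is regular and $B\varepsilon_j<1$, and *bad* otherwise.

Each non-regular $j$ is the right endpoint of an integer interval on which the average of $\delta$ exceeds $1/32$. Any finite set of such indices can be covered by disjoint intervals of this kind, chosen from right to left. So there are at most $32\sum\delta_i$ non-regular indices. By (5) and the definition of $\varepsilon_j$, we also have $\sum_j\min(1,B\varepsilon_j)\lesssim\log(K\ell^*)$. The number $b$ of bad indices therefore satisfies
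$$b+\sum_{j\text{ good}}B\varepsilon_j\lesssim\log(K\ell^*). \tag{12}$$

For good $j$, let $j_-$ be the first index in the maximal run of consecutive good indices containing $j$. Define $c_n$ as in Lemma 4.1(b), using
$$J_j=\big((1+B\varepsilon_j)2^{-j-1},\ 2^{-j}\big),\qquad h_j=2^{j_-+1},\qquad j\text{ good}.$$
We check that $c_n\le\gamma_n(\theta)$. Clearly $c_1=0$. For $n\ge2$, choose $k$ with $2^{k+1}\le n<2^{k+2}$.

Suppose $k$ is good. The interval $(2^{-k-1},(1+B\varepsilon_k)2^{-k-1})$ meets no $J_j$. After multiplication by $n$, it lies in $[1,4]$ and has length at least $B\varepsilon_k$. By (6),
$$c_n\le1-e^{-4}B\varepsilon_k=1-4A\varepsilon_k\le\gamma_n.$$

Suppose $k$ is bad. Then $h_j>n$ for every good $j>k$. If there is no good index below $k$, then $c_n=0$. Otherwise let $j$ be the largest one. Since $A\varepsilon_j\le1/2$, (6) gives
$$c_n\le P(\xi/n>2^{-j-1})=\exp(-n2^{-j-1})\le\gamma_n.$$

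It remains to bound
$$\sum_n\frac{1-c_n}{n}=\int_0^\infty\sum_ne^{-nx}\,1\Big\{x\notin\bigcup_{j:\,h_j\le n}J_j\Big\}\,dx.$$
The integrand is at most $1/(e^x-1)\le1/x$ everywhere, and at most $h_j$ on $J_j$. The range $x>1$ contributes less than 1. The range $(2^{-j-1},2^{-j})$ contributes at most $\log2$ if $j$ is bad, and at most $B\varepsilon_j+2^{j_--j}$ if $j$ is good.

The terms $2^{j_--j}$ sum to at most 2 over each run, and there are at most $b+1$ runs. By (12), $\sum(1-c_n)/n\lesssim\log(K\ell^*)$. Lemma 4.1 completes the proof. □

### 4.4 Higher Moments

*Proof of Theorem 2.2.* In a synchronized coupling, $\sigma$ is at least the first cycle length of each system. So $P(\sigma>n)\ge\bar q_n$, which proves necessity in all cases. Sufficiency for $\kappa=1$ follows from (1) and Theorem 2.1(iii).

Let $\kappa>1$. By monotonicity, $\bar q_n=O(n^{-\kappa})$. Since $\delta_i\lesssim2^i\bar q_{2^{i-1}}$, we get $\varepsilon_j=O(2^{-aj})$ for some $a>0$. By (12), all large $j$ are good. Fix an integer $r\ge\kappa/a$, and apply (7) with the largest power of two $N\le n/(3r)$. Uniformly in $\theta$,
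$$1-\gamma_n\le2n\bar q_{n/(6r)}+O(n^{-\kappa}).$$
As $\gamma_n\ge0$, there is a constant $C'$, depending on the family and on $\kappa$, such that for all $n$ and $\theta$,
$$1-\gamma_n\le\beta_n:=\min\Big\{1,\ C'\int_{n/(12r)}^\infty\bar q_x\,dx+C'n^{-\kappa}\Big\}.$$

The sequence $\beta_n$ is non-increasing, and $\sum n^{\kappa-2}\beta_n<\infty$ by Fubini's theorem. Lemma 4.1(a), with $c_n=1-\beta_n$, gives a clock. By (3), the law $P(\sigma>n)/E\sigma$, $n\ge0$, is compound Poisson with jump intensities $\beta_n/n$. A compound Poisson law has a finite moment of a given positive order if and only if its jump law does (Sato 1999, Section 25). Hence $\sum n^{\kappa-1}P(\sigma>n)<\infty$, which means $E\sigma^\kappa<\infty$.

Finally, suppose $\bar q_n$ decays geometrically. Consider all laws that satisfy (A2) with the given $K$ and have $q_n\le\bar q_n$ for every $n$. They form a compact set under coordinatewise convergence. On this set, $Q$ varies continuously in the uniform norm on some disc of radius greater than 1. By aperiodicity, no such $Q$ vanishes on the closed unit disc.

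It follows that $zQ'/Q=\sum(1-\gamma_n)z^n$ is analytic and uniformly bounded on a disc of some radius $\rho>1$. Cauchy's estimate gives $1-\gamma_n\le\beta_n:=\min(1,C'\rho^{-n})$. Apply Lemma 4.1(a) again. By (3), $G$ is analytic for $|z|<\rho$, so the clock has a geometrically decaying tail. □

## 5 REMARKS ON GRADIENT ESTIMATION

Example 2.3 shows that a bounded, continuous mean cycle length does not ensure a clock of finite mean. Integrability over $\theta$ of the likelihood ratio estimator of $\ell'$ does, in the following sense.

**Corollary 5.1.** Let $\Theta=[a,b]$. Suppose that (A1) holds, every cycle-length law is aperiodic, $\ell(a)<\infty$, and each $p_k(\cdot)$ is absolutely continuous, with
$$\int_a^b\sum_kk\,|p_k'(\theta)|\,d\theta<\infty. \tag{13}$$
Then there is a synchronized coupling with $E\sigma<\infty$. For every $\theta$ with $E_\theta\sum_{n<\tau}|W_n|<\infty$, the steady-state mean is
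$$\alpha(\theta)=\frac1{E\sigma}\,E\sum_{n<\sigma}W_n(\theta). \tag{14}$$

*Proof.* Compactness gives (A2). Also
$$\bar q_n\le q_n(a)+\int_a^b\sum_{k>n}|p_k'(\theta)|\,d\theta,$$
which is summable in $n$ by (13). Apply Theorem 2.2 with $\kappa=1$. The regenerative strong law, applied first to $|W(\theta)|$ and then to $W(\theta)$, gives integrability and (14). □

If the likelihood ratio identity $p_k'(\theta)=E_\theta[L'(\theta);\tau=k]$ holds, with $L'(\theta)$ the score of one cycle, then (13) follows from $\int_a^bE_\theta|\tau L'(\theta)|\,d\theta<\infty$.

The denominator in (14) is free of $\theta$. One common cycle therefore gives unbiased estimates of all the values $\alpha(\theta)$ and all their difference quotients. Moreover, the sequence of random functions $W_n(\cdot)$ is itself regenerative, and so are its difference quotients and any sample derivatives that exist. This is stronger than the separate regeneration of each $W(\theta)$ in Example 3.1 of Glasserman and Glynn (1992), where the derivatives fail to regenerate.

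The construction has two limitations. The stopping probabilities in Lemma 3.1 depend on the law of $\tau$, so the results describe what a coupling can achieve and do not give a black-box algorithm. Also, the coupling need not be differentiable in $\theta$, so IPA still requires its own smoothness conditions.
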